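\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Probabilistic Profitable Tour Problem in any metric:\\ additive approximation from a constant number of observed days}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Probabilistic Profitable Tour Problem (PPTP), a carrier commits to a set of customers before knowing who will order. Customers then order independently, and the selected ones who do are served along a shortest tour. The aim is to maximize expected prizes minus expected travel cost. Polynomial algorithms are known on lines and trees, with the probabilities given as input. We consider arbitrary symmetric metrics and unknown probabilities. Let $P$ be the largest prize and $\lambda$ the expected number of daily requests. We prove that the requests of $\mathrm{poly}(1/\eps)$ days suffice to select a set whose gain is, in expectation, within $\eps P\lambda$ of the optimum. The number of days does not depend on the metric, on the number of customers or on their probabilities, although almost all customers may be absent from the data. The same bound holds when the daily gain is any set function that one customer can change by at most $P$. The algorithm only solves deterministic problems with $\mathrm{poly}(1/\eps)$ scenarios. For fixed $\eps$ it runs in polynomial time on planar and minor-free networks and in Euclidean spaces of fixed dimension. Without independence, a number of days linear in the number of customers can be necessary, and on planar networks it is NP-hard to approximate the gain within any factor.
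\end{abstract}

\section{Introduction}

Routing problems with profits ask a carrier to choose its customers as well as its route (see the survey by Feillet et al.\ \cite{FDG05}). In the Profitable Tour Problem, the choice is judged by the prizes collected minus the cost of the tour. The problem is polynomial on lines, cycles and trees (Angelelli et al.\ \cite{ABST14}). Its penalty formulation, which minimizes cost plus lost prizes, has an approximation scheme on planar graphs (Bateni et al.\ \cite{BCEHKM11}).

In delivery services the commitment often precedes the orders. Angelelli, Mansini and Rizzi \cite{AMR22} model this as the Probabilistic Profitable Tour Problem (PPTP). Each of $n$ customers orders independently with a given probability. The carrier selects a set in advance, and each day serves its members who ordered. These authors solve the problem on a line in $O(n^3)$ time and propose more general cases as the next step; a later paper treats trees \cite{AMR22b}. Their analysis of the line rests on the submodularity of the tour length, which holds only on special networks (Herer and Penn \cite{HP95}). On general networks, related problems have been approached by branch-and-cut and heuristics (Angelelli et al.\ \cite{AAFV17}).

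The usual general method is to replace the distribution by sampled scenarios. The standard bound on their number grows with the logarithm of the number of solutions, here with $n$ (Kleywegt et al.\ \cite{KSH02}). For arbitrary bounded objectives of $n$ independent bits, Guo et al.\ \cite{GHTZ21} show that about $n/\eps^2$ samples are necessary and sufficient. Many scenarios are an obstacle to computation, because the dynamic programs used on planar networks become exponential in their number. They are also an obstacle in practice, because most retail customers order rarely and their probabilities cannot be estimated from a short history. This regime is studied for linear objectives by Gupta and Rusmevichientong \cite{GR21}. Recent work \cite{Prophet} uses one sample per request in an online prize-collecting problem, where the benchmark is the offline optimum of the penalty formulation.

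We ask how many days of data, and how many scenarios, the PPTP really needs. The answer is that both numbers depend only on the accuracy. We assume independent requests and symmetric metric distances. As in \cite{AMR22}, each day's customers are served along a shortest tour; we do not treat tours whose order is fixed in advance (Jaillet \cite{J88}). Let $P$ be the largest prize and $\lambda$ the expected number of daily requests. Our results are as follows.
\begin{enumerate}
\item In every metric, $\mathrm{poly}(1/\eps)$ observed days suffice to select a set with expected loss at most $\eps P\lambda$, compared with the best set for the true probabilities (Theorem \ref{thm:pptp}). When prizes are equal, this is an $\eps$ fraction of the expected revenue of the whole market.
\item The same statement holds for every daily gain function that one customer can change by at most $P$ (Theorem \ref{thm:lip}). No geometry, monotonicity or submodularity is needed.
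\item The selection requires $n+\mathrm{poly}(1/\eps)$ approximate solutions of deterministic problems with $\mathrm{poly}(1/\eps)$ scenarios. This gives randomized polynomial time approximation schemes for the PPTP, with additive error $\eps P\lambda$, on graphs excluding a fixed minor and in Euclidean spaces of fixed dimension (Theorem \ref{thm:time}).
\end{enumerate}
We know of no earlier such scheme, even for known probabilities. The polynomials in $1/\eps$ have a very large degree, so the results are theoretical. We also show that $\Omega(\eps^{-2})$ days are necessary, that independence cannot be dropped, and that a multiplicative approximation of the gain is NP-hard on planar graphs (Proposition \ref{prop:limits}).

The difficulty is that the algorithm must decide on customers it has never seen, and these decisions must fit together. Take two large groups of rare customers, all with prize $3/2$. Distances are $2$ within a group, and $1$ between the groups and to the depot. At unit cost, serving $a$ customers of the first group and $b$ of the second costs $2\max(a,b)$, up to one unit. Suppose the groups send $4\mu$ and $\mu$ requests a day on average, with $\mu$ large. Accepting the second group and a quarter of the first earns about $\mu$. Accepting all or none of the first group earns nothing at best. Yet the unseen members of that group look exactly alike.

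Our starting point is the subsampling of dense constraint satisfaction problems (Goldreich et al.\ \cite{GGR98}, Alon et al.\ \cite{AVKK03}, Barak et al.\ \cite{BHHS11}, Bernasconi et al.\ \cite{BCCFM26}). Those theorems concern averages of constraints, with bounds that depend on the arity. A shortest tour depends on all the requests of a day at once. We prove instead that any selection based on request counts behaves, on an observed day, almost like a selection made in advance. The proof adapts the entropy argument of Raghavendra and Tan \cite{RT12} and Brand\~ao and Harrow \cite{BH13}, and the coupling of Marton \cite{M86}. The idea of fixing a solution in small portions, each guided by a sample, comes from \cite{GGR98} and from Mathieu and Schudy \cite{MS08}.

Section \ref{sec:def} defines the problem and bounds the influence of a single customer. Section \ref{sec:days} studies how far a selection can adapt to the observed days. Section \ref{sec:alg} gives the algorithm, its analysis and its limits, and Section \ref{sec:conc} lists open questions. Three proofs are deferred to the Appendix.

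\section{Problem definition and basic properties}\label{sec:def}

A depot $v_0$ and a set $N$ of $n$ customers lie in a metric space with symmetric distance $d$. Several of them may share a location. Customer $v$ has a prize $p_v\in(0,P]$ and a probability $\pi_v\in[0,1]$. We write $p(A)$ and $\pi(A)$ for sums over $A\subseteq N$, and $\lambda=\pi(N)$. Let $\tau(A)$ be the length of a shortest closed tour through $A\cup\{v_0\}$. By the triangle inequality, $\tau$ is nondecreasing.

For $x\in[0,1]^N$, the notation $A\sim x$ means that the random set $A$ contains each $v$ independently with probability $x_v$. A \emph{day} is a set $X\sim\pi$, and different days are independent. Given a cost $c>0$ per unit of length, the expected revenue and the expected gain of $S\subseteq N$ are
\[
R(S)=\sum_{v\in S}\pi_vp_v,\qquad G(S)=R(S)-c\,\E\,\tau(S\cap X).
\]
The PPTP asks for $\OPT=\max_{S\subseteq N}G(S)$. Note that $\OPT\ge G(\emptyset)=0$. Our algorithm receives the distances, the prizes, $c$ and a list of days, but not $\pi$. If $\pi$ is known, the days can be simulated. By rescaling prizes and distances, \emph{we assume $P=c=1$}, except in the statements of Theorems \ref{thm:pptp} and \ref{thm:time} and Proposition \ref{prop:limits}.

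We identify a set $S$ with its indicator vector, written $\one_S$ when this is clearer. Products and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. A function is \emph{multi-affine} if it is affine in each coordinate separately. A set function $f$ is \emph{Lipschitz} if $|f(A)-f(B)|\le|A\triangle B|$ for all $A,B\subseteq N$. Its \emph{extension} is $F(x)=\E_{A\sim x}f(A)$, and we put
\[
\OPT_f(\pi)=\max_{S\subseteq N}\E f(S\cap X)=\max_{S\subseteq N}F(\pi\one_S).
\]

\begin{proposition}\label{prop:affine}
The extension $F$ of a Lipschitz function is multi-affine and satisfies $|F(x)-F(y)|\le\|x-y\|$. Every multi-affine function $\Psi$ has the following properties:
\begin{enumerate}
\item $\E\Psi(Y)=\Psi(\E Y)$ if the coordinates of $Y$ are independent;
\item its maximum over $0\le x\le\pi$ is attained at a point $\pi\one_S$.
\end{enumerate}
\end{proposition}

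\begin{proof}
We have $F(x)=\sum_Af(A)\prod_{v\in A}x_v\prod_{v\notin A}(1-x_v)$. Its derivative in $x_v$ is an average of differences $f(A\cup\{v\})-f(A\setminus\{v\})$, so it lies in $[-1,1]$. Property 1 holds because $\Psi$ is a linear combination of products of distinct coordinates. For property 2, move the coordinates one at a time to their better endpoint.
\end{proof}

The daily gain $p(A)-\tau(A)$ is not Lipschitz, since one remote customer can be arbitrarily expensive. As a device for the analysis, we let the carrier \emph{outsource} any request for a fee $M\ge1$:
\[
\tau_M(A)=\min_{B\subseteq A}\bigl(\tau(B)+M|A\setminus B|\bigr),\qquad g_M(A)=p(A)-\tau_M(A).
\]

\begin{proposition}\label{prop:out}
The function $g_M/M$ is Lipschitz, and $g_M(A)\ge p(A)-\tau(A)$.
\end{proposition}

\begin{proof}
A new request can be outsourced, and deleting a request never raises the cost. Hence $0\le\tau_M(A\cup\{v\})-\tau_M(A)\le M$, while $0<p_v\le1\le M$. The second claim follows by taking $B=A$.
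\end{proof}

The final solution may not outsource. The next proposition removes the need for it, by keeping only the customers who are close to the tours of a few observed days.

\begin{proposition}\label{prop:prune}
Let $k\ge1$ be an integer, $r=k^8$ and $M=6r$. Fix $S\subseteq N$ and a possibly randomized rule that chooses a subset $B\subseteq A$ for each set $A$. Let
\[
\kappa=\E\bigl[\tau(B)+M|A\setminus B|\bigr]\qquad\text{for }A=S\cap X .
\]
Apply the rule independently to $S\cap X_1,\dots,S\cap X_k$, for $k$ days, obtaining $B_1,\dots,B_k$. Let $S'$ consist of the customers of $S$ within distance $r$ of $B_i\cup\{v_0\}$ for every $i$. Then
\[
\E\,G(S')\ \ge\ R(S)-\kappa-\frac{6\kappa+2\lambda}{k}.
\]
(The proof is in the Appendix.)
\end{proposition}

It therefore suffices to maximize the expectation of a Lipschitz function.

\section{Dependency on the observed days}\label{sec:days}

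In this section and the next, $J$ is a positive integer and
\begin{equation}\label{eq:Kdelta}
K=2J^2,\qquad \delta=5/\sqrt J .
\end{equation}
Given a list of days, we call a random set $S$ \emph{count-based} if it is a function of the number of requests of each customer and of randomness independent of the days. Such a set may depend on the counts in an arbitrary way, but it does not know on which days the requests fell. We show that its restriction to a few of these days is close to a mixture of independent samples with probabilities at most $\pi$.

\begin{proposition}\label{prop:decouple}
Let $\ell\ge1$ be an integer and let $S$ be count-based for the days $X_1,\dots,X_{K\ell}$. On an enlarged probability space, there are a random vector $\rho$ with $0\le\rho\le\pi$ and random sets $A_1,\dots,A_\ell$ such that:
\begin{enumerate}
\item given $\rho$, the sets $A_1,\dots,A_\ell$ are independent and $A_a\sim\rho$;
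\item $\displaystyle\frac1\ell\sum_{a=1}^{\ell}\E\,|(S\cap X_a)\triangle A_a|\le\delta\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Divide the days into $K$ consecutive batches of $\ell$ days. A \emph{slot} is a pair $e=(v,a)$ with $v\in N$ and $1\le a\le\ell$. Put $\pi_e=\pi_v$ and $\Lambda=\sum_e\pi_e=\ell\lambda$. Let $X_{e,i}$ indicate that $v$ orders on day $a$ of batch $i$, and let
\[
Z_{e,i}=X_{e,i}\,\one_S(v),\qquad Y_{e,i}=(X_{e,i},Z_{e,i}).
\]
Since $S$ is count-based, the law of the array $Y$ does not change when the $K\ell$ entries of any one customer are permuted. We call this property \emph{symmetry}. Let $W_j$ denote the entries of $Y$ in the first $j$ batches. Entropy $H$ and mutual information $I$ are measured with natural logarithms. As $Z_{e,i}=0$ whenever $X_{e,i}=0$,
\begin{equation}\label{eq:onebit}
H(Z_{e,i}\mid X_{e,i})\le\pi_e\ln2 .
\end{equation}

\emph{Step 1: a few batches reveal little about the other requests.} For $0\le j\le J$ let $I_j=\sum_eI(X_{e,j+1};W_j)$. Write $X_{\le j}$, $Z_{\le j}$ and $X_{>j}$ for the entries in the indicated batches. By symmetry, the independence of all the $X_{e,i}$, and \eqref{eq:onebit},
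\begin{align*}
(K-j)I_j&=\sum_e\sum_{i>j}I(X_{e,i};W_j)\le I(X_{>j};W_j)\\
&=I(X_{>j};Z_{\le j}\mid X_{\le j})\le H(Z_{\le j}\mid X_{\le j})\le j\Lambda\ln2 .
\end{align*}
Since $K-j\ge J^2$, we obtain
\begin{equation}\label{eq:Ij}
I_j\le\Lambda\ln2/J .
\end{equation}

\emph{Step 2: some batch has nearly independent entries, given the earlier ones.} Let $h_j=\sum_eH(Y_{e,j+1}\mid W_j)$ and $h^*=\sum_eH(X_{e,1})$. By \eqref{eq:onebit}, $h_0\le h^*+\Lambda\ln2$. By \eqref{eq:Ij},
\[
h_J\ge\sum_eH(X_{e,J+1}\mid W_J)=h^*-I_J\ge h^*-\Lambda\ln2 .
\]
So we can fix $j<J$ with $h_j-h_{j+1}\le2\Lambda\ln2/J$.

Order the slots, and let $Y_{<e}$ and $Z_{<e}$ be the entries of batch $j+1$ in the slots before $e$. Exchanging the entries $(e,j+1)$ and $(e,j+2)$ gives
\[
H(Y_{e,j+1}\mid W_j,Y_{<e})=H(Y_{e,j+2}\mid W_j,Y_{<e})\ge H(Y_{e,j+2}\mid W_{j+1}).
\]
Summing over $e$, and using that $Z$ is a function of $Y$,
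\begin{equation}\label{eq:TC}
\sum_eI(Z_{e,j+1};Z_{<e}\mid W_j)\le\sum_eI(Y_{e,j+1};Y_{<e}\mid W_j)\le h_j-h_{j+1}\le\frac{2\Lambda\ln2}{J}.
\end{equation}

\emph{Step 3: from information to distance.} Define
\begin{gather*}
\phi_e=\Pr(Z_{e,j+1}=1\mid W_j,Z_{<e}),\qquad \psi_e=\Pr(Z_{e,j+1}=1\mid W_j),\\
\chi_e=\Pr(X_{e,j+1}=1\mid W_j).
\end{gather*}
Each has expectation at most $\pi_e$. Let $\kl(s,t)$ be the relative entropy between Bernoulli laws with means $s$ and $t$. The first sum in \eqref{eq:TC} equals $\sum_e\E\,\kl(\phi_e,\psi_e)$, and $I_j=\sum_e\E\,\kl(\chi_e,\pi_e)$.

The function $u\mapsto\kl(u,t)$ and its derivative vanish at $t$, and its second derivative is $1/(u(1-u))\ge1/(s+t)$ between $s$ and $t$. Hence $(s-t)^2\le2(s+t)\,\kl(s,t)$. The Cauchy--Schwarz inequality, with \eqref{eq:TC} and \eqref{eq:Ij}, now yields
\[
\sum_e\E|\phi_e-\psi_e|\le\Lambda\sqrt{8\ln2/J},\qquad
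\sum_e\E|\chi_e-\pi_e|\le\Lambda\sqrt{4\ln2/J}.
\]
By symmetry, $\psi_{(v,a)}$ does not depend on $a$. Put $\rho_v=\rho_e=\min(\psi_e,\pi_v)$ for $e=(v,a)$. From $\psi_e\le\chi_e$ we get $0\le\psi_e-\rho_e\le|\chi_e-\pi_e|$. Therefore
\begin{equation}\label{eq:close}
\sum_e\E|\phi_e-\rho_e|\le5\Lambda/\sqrt J=\delta\ell\lambda .
\end{equation}

\emph{Step 4: the coupling.} Draw $W_j$ and, independently, uniform variables $\omega_e\in[0,1]$. Going through the slots in order, put $Z'_e=1$ if $\omega_e\le\phi_e(W_j,Z'_{<e})$ and $Z'_e=0$ otherwise. Put $v\in A_a$ if and only if $\omega_{(v,a)}\le\rho_v$. Claim 1 holds because $\rho$ is a function of $W_j$. By \eqref{eq:close}, $Z'$ and $(A_1,\dots,A_\ell)$ differ in at most $\delta\ell\lambda$ slots in expectation.

The vector $Z'$ has the law of batch $j+1$ of $Z$. By symmetry this is the law of batch $1$, which is $(S\cap X_1,\dots,S\cap X_\ell)$. On the original space, it remains to draw $(\rho,A_1,\dots,A_\ell)$ from its conditional law given that $Z'$ equals batch $1$.
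\end{proof}

We will use the following observation several times. Let $\hat x$ be the average of a list of days, that is, the vector of observed frequencies. Given $\hat x$, the requests of each customer fall on a uniformly random set of days, independently of the other customers. So, for a count-based $S$ and any day $X_a$ of the list,
\begin{equation}\label{eq:column}
S\cap X_a\sim\hat x\one_S\qquad\text{given $\hat x$ and $S$.}
\end{equation}

A first consequence is that $O(\delta^{-4})$ days preserve the optimal value in expectation, even though $\|\hat x-\pi\|$ can be close to $2\lambda$.

\begin{proposition}\label{prop:value}
If $f$ is Lipschitz and $\hat x$ is the average of $K$ days, then
\[
\OPT_f(\pi)\le\E\,\OPT_f(\hat x)\le\OPT_f(\pi)+\delta\lambda .
\]
\end{proposition}

\begin{proof}
For fixed $S$ we have $\E F(\hat x\one_S)=F(\pi\one_S)$, which gives the first inequality. Now let $S$ maximize $F(\hat x\one_S)$, with a fixed rule for ties. By \eqref{eq:column} and Proposition \ref{prop:decouple} with $\ell=1$,
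\[
\E F(\hat x\one_S)=\E f(S\cap X_1)\le\E f(A_1)+\delta\lambda=\E F(\rho)+\delta\lambda .
\]
Finally, $F(\rho)\le\OPT_f(\pi)$ by Proposition \ref{prop:affine}.
\end{proof}

The algorithm will store its past decisions as a sample. The next proposition shows that later decisions cannot exploit the difference between this sample and its mean.

\begin{proposition}\label{prop:uniform}
Let $\Psi$ be multi-affine on $[0,1]^N\times[0,1]^N$, with
\[
|\Psi(x,y)-\Psi(x',y')|\le\|x-x'\|+\|y-y'\| .
\]
Fix $0\le\rho\le\pi$, and let $\hat\rho$ be the average of $K$ independent sets $A_1,\dots,A_K\sim\rho$. Then
\[
\E\max_{0\le x\le\pi}\bigl[\Psi(x,\hat\rho)-\Psi(x,\rho)\bigr]\le4\delta\lambda .
\]
\end{proposition}

\begin{proof}
The function $\Delta(x,y)=\Psi(x,y)-\Psi(x,\rho)$ is multi-affine, with Lipschitz constants $2$ in $x$ and $1$ in $y$. Let the maximum be attained at $x=\pi\one_S$, where $S$ is a function of $\hat\rho$.

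Draw new days $X_1,\dots,X_K\sim\pi$. The pairs $(X_i,A_i)$ are days for a population made of two copies of $N$, with probabilities $(\pi,\rho)$ of total at most $2\lambda$. The set consisting of $S$ in the first copy and all of the second copy is count-based. Proposition \ref{prop:decouple} with $\ell=1$ provides a random vector $(\xi,\zeta)\le(\pi,\rho)$ and sets $(X',A')\sim(\xi,\zeta)$ such that
\[
e_1=\E|(S\cap X_1)\triangle X'|\quad\text{and}\quad e_2=\E|A_1\triangle A'|
\]
satisfy $e_1+e_2\le2\delta\lambda$. Given $\hat\rho$, we have $(S\cap X_1,A_1)\sim(\pi\one_S,\hat\rho)$. Hence
\begin{align*}
\E\Delta(\pi\one_S,\hat\rho)=\E\Delta(S\cap X_1,A_1)&\le\E\Delta(X',A')+2e_1+e_2\\
&=\E\Delta(\xi,\zeta)+2e_1+e_2 .
\end{align*}
Moreover $\Delta(\xi,\zeta)\le\|\rho-\zeta\|$. Since $\zeta\le\rho$, we have $\E\|\rho-\zeta\|=\E|A_1|-\E|A'|\le e_2$. The total is at most $2(e_1+e_2)\le4\delta\lambda$.
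\end{proof}

To sum up, a good selection for the observed frequencies corresponds to a good vector $\rho\le\pi$ for the true problem. This does not yet give an algorithm, because $\rho$ is defined by conditional probabilities that involve the unknown $\pi$. Nor can we use the mean of $\rho$, because an average of good solutions may be bad. In the next section we build a sequence of such vectors whose \emph{average} is good, and we show how to sample from an approximation of that average.

\section{Selection algorithm and computational complexity}\label{sec:alg}

Let $f$ be Lipschitz. A \emph{scenario} is a pair $(C,O)$ of disjoint sets, the \emph{committed} and the \emph{optional} requests. The \emph{scenario problem} with $m$ scenarios is the deterministic problem
\begin{equation}\label{eq:scen}
\max_{S\subseteq N}\ \frac1m\sum_{i=1}^mf\bigl(C_i\cup(O_i\cap S)\bigr).
\end{equation}
We call a possibly randomized solver \emph{$\delta$-accurate} if its expected error in \eqref{eq:scen} is at most $\frac{\delta}{m}\sum_i|C_i\cup O_i|$ on every input.

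Given $\eps\in(0,1)$, we set
\[
T=\lceil4/\eps^2\rceil,\qquad J=\lceil(150T/\eps)^2\rceil,\qquad m=K^2J,\qquad\alpha_t=1-t/T,
\]
with $K$ and $\delta$ as in \eqref{eq:Kdelta}. Thus $\delta\le\eps/(30T)$ and $m\ge K^2/\delta^2$.

The procedure $\textsc{Choose}(z,y)$ takes nonnegative vectors with $z+y\le1$ and draws $m$ independent scenarios. In each of them, every customer $v$ is independently committed with probability $z_v$, optional with probability $y_v$, and absent otherwise. The procedure returns the set found by a $\delta$-accurate solver. Every call uses fresh randomness.

Algorithm \ref{alg:select} works in $T$ rounds. Each round decides on a share $1/T$ of the demand, and $z_t$ is a sample of the demand accepted so far. At the end, each customer is inserted into the data of a random round, and is accepted if that round would then have chosen it.

\begin{algorithm}[!htbp]
\caption{\textsc{Select}$(f,\eps)$}\label{alg:select}
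\begin{algorithmic}[1]
\State $z_0\gets0$, \ $S\gets\emptyset$
\For{$t=1$ \textbf{to} $T$}
\State read $K^2$ new days $X_{t,1},\dots,X_{t,K^2}$ and let $\hat x_t$ be their average
\State $S_t\gets\textsc{Choose}(z_{t-1},\alpha_{t-1}\hat x_t)$
\State $u_t\gets\frac1K\sum_{a=1}^K\one_{S_t\cap X_{t,a}}$, \ $z_t\gets z_{t-1}+u_t/T$
\EndFor
\For{$v\in N$}
\State draw $t$ uniformly from $\{1,\dots,T\}$
\State let $\hat x_t^{v}$ be the average of $X_{t,1}\cup\{v\},X_{t,2},\dots,X_{t,K^2}$
\State \textbf{if} $v\in\textsc{Choose}(z_{t-1},\alpha_{t-1}\hat x_t^{v})$ \textbf{then} add $v$ to $S$\label{line:vote}
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

Every coordinate of $z_t$ is at most $t/T$, so the calls are well defined and all arguments of $F$ below lie in $[0,1]^N$. We measure the best completion after round $t$ by
\[
\Phi_t=\max_{0\le x\le\pi}F(z_t+\alpha_tx).
\]
In particular, $\Phi_0=\OPT_f(\pi)$ and $\Phi_T=F(z_T)$.

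\begin{proposition}\label{prop:choose}
For $t=1,\dots,T$ we have
\[
\E F(z_{t-1}+\alpha_{t-1}\hat x_t\one_{S_t})\ge\E\Phi_{t-1}-3\delta\lambda .
\]
\end{proposition}

\begin{proof}
Condition on $z=z_{t-1}$ and $\hat x=\hat x_t$, and put $\alpha=\alpha_{t-1}$ and $\mu=\|z+\alpha\hat x\|$. Let $\hat V(S)$ be the objective in \eqref{eq:scen} and $V(S)=F(z+\alpha\hat x\one_S)$. For fixed $S$, the $m$ sets in \eqref{eq:scen} are independent samples from $z+\alpha\hat x\one_S$. So $\E\hat V(S)=V(S)$, and $m\hat V(S)$ is a Lipschitz function of independent bits whose means add up to at most $m\mu$.

Reveal these bits one at a time. A bit $b$ with mean $s$ gives a martingale increment $(b-s)\theta$, where $|\theta|\le1$ and $\theta$ is determined by the earlier bits. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get
\[
\E\exp\bigl(\delta m(\hat V(S)-V(S))\bigr)\le\exp(\delta^2m\mu).
\]
Only the intersection of $S$ with the support of $\hat x$ matters, and this support has at most $K^2\|\hat x\|$ elements. Summing over its subsets and applying Jensen's inequality,
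\[
\E\max_S\bigl(\hat V(S)-V(S)\bigr)\le\frac{K^2\|\hat x\|\ln2}{\delta m}+\delta\mu\le\delta\|\hat x\|+\delta\mu .
\]
The solver loses at most another $\delta\mu$ in expectation. Let $\Phi_{t-1}$ be attained at $\pi\one_{S^*}$, where $S^*$ depends only on $z$. Then $\E V(S_t)\ge V(S^*)-\delta\|\hat x\|-2\delta\mu$.

Now remove the conditioning. The expectation of $V(S^*)$ over $\hat x$ is $\Phi_{t-1}$, by Proposition \ref{prop:affine}. Also $\E\|\hat x\|=\lambda$, and $\E\mu\le\lambda$ because $\E\|u_s\|\le\lambda$ in each earlier round.
\end{proof}

\begin{theorem}\label{thm:lip}
Let $f$ be any Lipschitz set function, let $\pi\in[0,1]^N$ be unknown, and let $\eps\in(0,1)$. Algorithm \textsc{Select} reads $O(\eps^{-26})$ independent days $X\sim\pi$ and returns a set $S$ with
\[
\E F(\pi\one_S)\ge\OPT_f(\pi)-\eps\lambda .
\]
It makes $n+T$ calls to a $\delta$-accurate solver, each with $O(\eps^{-30})$ scenarios.
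\end{theorem}

\begin{proof}
The counts follow from $T=O(\eps^{-2})$, $J=O(\eps^{-6})$ and $K=O(\eps^{-12})$.

For the analysis, suppose that the test in line \ref{line:vote} is run during round $t$ for every $t$ and $v$, and let $b_t(v)\in\{0,1\}$ be its outcome. This does not change the law of the output. Given all the outcomes, customers are accepted independently with probabilities $\bar b=\frac1T\sum_tb_t$. Hence
\begin{equation}\label{eq:output}
\E F(\pi\one_S)=\E F(\pi\bar b).
\end{equation}

Given the earlier rounds, $S_t$ is count-based for the days of round $t$. Proposition \ref{prop:decouple} with $\ell=K$ provides a vector $\rho_t\le\pi$ and sets $A_{t,1},\dots,A_{t,K}$, with average $\hat\rho_t$. We regard these auxiliary variables as part of round $t$, and write $\E_t$ for expectation given everything in rounds $1,\dots,t-1$. Then
\begin{equation}\label{eq:urho}
\E_t\|u_t-\hat\rho_t\|\le\frac1K\sum_{a=1}^K\E_t|(S_t\cap X_{t,a})\triangle A_{t,a}|\le\delta\lambda .
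\end{equation}

\emph{Step 1: $\rho_t$ is a good completion.} Consider the Lipschitz function $A\mapsto F(z_{t-1}+\alpha_{t-1}\one_A)$. By \eqref{eq:column} and Proposition \ref{prop:affine}, its expectation at $S_t\cap X_{t,a}$ is the left side in Proposition \ref{prop:choose}. Its expectation at $A_{t,a}$ is $\E F(z_{t-1}+\alpha_{t-1}\rho_t)$. Averaging over $a\le K$ and using \eqref{eq:urho},
\begin{equation}\label{eq:good}
\E F(z_{t-1}+\alpha_{t-1}\rho_t)\ge\E\Phi_{t-1}-4\delta\lambda .
\end{equation}

\emph{Step 2: $u_t$ and $\rho_t$ are interchangeable in every completion.} Define
\[
\sigma_t^{\pm}=\max_{0\le x\le\pi}\ \pm\Bigl[F\Bigl(z_{t-1}+\frac{u_t}{T}+\alpha_tx\Bigr)-F\Bigl(z_{t-1}+\frac{\rho_t}{T}+\alpha_tx\Bigr)\Bigr].
\]
By \eqref{eq:urho}, replacing $u_t$ with $\hat\rho_t$ changes the expectation of either quantity by at most $\delta\lambda$. After this replacement, condition on the earlier rounds and on $\rho_t$, and apply Proposition \ref{prop:uniform} to $\Psi(x,y)=\pm F(z_{t-1}+y/T+\alpha_tx)$. This gives
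\begin{equation}\label{eq:sigma}
\E\sigma_t^{\pm}\le5\delta\lambda .
\end{equation}

\emph{Step 3: the average $\bar\rho=\frac1T\sum_t\rho_t$ is good.} Taking $x=\rho_t$, we find
\[
\Phi_t\ge F(z_t+\alpha_t\rho_t)\ge F(z_{t-1}+\alpha_{t-1}\rho_t)-\sigma_t^- .
\]
By \eqref{eq:good} and \eqref{eq:sigma}, $\E\Phi_t\ge\E\Phi_{t-1}-9\delta\lambda$. Thus $\E F(z_T)\ge\OPT_f(\pi)-9T\delta\lambda$.

Next put $y_t=z_t+\frac1T\sum_{s>t}\rho_s$, so that $y_T=z_T$ and $y_0=\bar\rho$. In every outcome, $\frac1T\sum_{s>t}\rho_s=\alpha_tx$ for some $0\le x\le\pi$. Therefore $F(y_t)-F(y_{t-1})\le\sigma_t^+$, however the later rounds depend on round $t$. Summing over $t$,
\begin{equation}\label{eq:avg}
\E F(\bar\rho)\ge\OPT_f(\pi)-14T\delta\lambda .
\end{equation}

\emph{Step 4: $\pi\bar b$ is close to $\bar\rho$.} By independence, adding $v$ to $X_{t,1}$ produces exactly the law of the days of round $t$ conditioned on $v\in X_{t,1}$. Hence
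\[
\pi_v\,\E_tb_t(v)=\E_t\one_{S_t\cap X_{t,1}}(v)=\E_tu_t(v),
\]
where the last equality holds because $S_t$ is count-based. (If $\pi_v=0$, all three terms vanish.) Also $\E_t\hat\rho_t=\E_t\rho_t$. By \eqref{eq:urho}, the vector $w_t=\pi b_t-\rho_t$ satisfies $\|\E_tw_t\|\le\delta\lambda$.

Moreover $|w_t(v)|\le\pi_v$ in every outcome. So the variables $w_t(v)-\E_tw_t(v)$ are martingale differences of variance at most $\pi_v^2$. Their average over $t$ has expected absolute value at most $\pi_v/\sqrt T$. Summing over $v$,
\[
\E\|\pi\bar b-\bar\rho\|\le\delta\lambda+\lambda/\sqrt T .
\]
Together with \eqref{eq:output} and \eqref{eq:avg}, this bounds the loss by $(15T\delta+T^{-1/2})\lambda\le\eps\lambda$.
\end{proof}

After scaling, Theorem \ref{thm:lip} applies to any service cost with bounded marginal effects. One example is capacitated routing with an unlimited number of trips in a bounded service area, where a new request costs at most one round trip. For the PPTP no bound on the distances is needed.

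For $f=g_M/M$, problem \eqref{eq:scen} is, up to the factor $M$, the following \emph{scenario tour problem}. Choose $S$ and sets $B_i\subseteq A_i=C_i\cup(O_i\cap S)$ so as to maximize
\begin{equation}\label{eq:tourscen}
\frac1m\sum_{i=1}^m\bigl[p(A_i)-\tau(B_i)-M|A_i\setminus B_i|\bigr].
\end{equation}
Let $q$ be the number of distinct customers occurring in the scenarios. An \emph{$\eta$-solver} returns $(S,B_1,\dots,B_m)$ with expected error at most $\eta q$.

\begin{theorem}\label{thm:pptp}
Consider the PPTP with independent requests, in any symmetric metric, with prizes at most $P$. For every $\eps\in(0,1)$ there is a randomized algorithm that reads $\mathrm{poly}(1/\eps)$ days, has no other information on $\pi$, and returns a set $S'$ with
\[
\E\,G(S')\ge\OPT-\eps P\lambda .
\]
It makes $n+\mathrm{poly}(1/\eps)$ calls to an $\eta$-solver, with $m$, $M$ and $1/\eta$ at most $\mathrm{poly}(1/\eps)$. All these polynomials are independent of the instance. The remaining work is polynomial in the input size and $1/\eps$.
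\end{theorem}

\begin{proof}
Rescale so that $P=c=1$. Let $k=\lceil16/\eps\rceil$ and $M=6k^8$, and compute $S=\textsc{Select}(g_M/M,1/(kM))$. With $\delta$ and $m$ as in this call, put $\eta=\delta/m$. An $\eta$-solver is $\delta$-accurate, because $q\le\sum_i|C_i\cup O_i|$. For a new day $X$, Theorem \ref{thm:lip} and Proposition \ref{prop:out} give
\[
\E\bigl[R(S)-\tau_M(S\cap X)\bigr]\ge\OPT-\lambda/k .
\]
Now read $k$ more days and compute $S'$ as in Proposition \ref{prop:prune}. As the rule, use the $\eta$-solver on the single scenario $(A,\emptyset)$. Let $\kappa(S)$ be the corresponding value of $\kappa$. Since $\eta\le1/k$,
\[
\E[R(S)-\kappa(S)]\ge\OPT-2\lambda/k .
\]
As $\OPT\ge0$ and $R(S)\le\lambda$, this also implies $\E\kappa(S)\le2\lambda$. Proposition \ref{prop:prune} then yields
\[
\E\,G(S')\ge\OPT-2\lambda/k-14\lambda/k\ge\OPT-\eps\lambda .
\]
\end{proof}

The loss $\OPT-G(S')$ is nonnegative, so Markov's inequality turns the guarantee into a bound in probability. If all prizes are within a factor $\gamma$ of each other, running the algorithm with accuracy $\eps/\gamma$ gives an expected loss of at most $\eps R(N)$.

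Since the number of scenarios is constant, known techniques for a single tour can handle all the scenarios at once.

\begin{proposition}\label{prop:solver}
For fixed $m$, $M$ and $\eta\in(0,1)$, there is a polynomial time $\eta$-solver for shortest-path distances in graphs excluding a fixed minor. The degree of the polynomial does not depend on $m$, $M$ or $\eta$. For fixed $m$, $M$ and $\eta$, there is also a polynomial time $\eta$-solver in every Euclidean space of fixed dimension. (The proof is in the Appendix.)
\end{proposition}

In running times we count the toss of a coin with rational bias as one step.

\begin{theorem}\label{thm:time}
Under the assumptions of Theorem \ref{thm:pptp}, a set with expected loss at most $\eps P\lambda$ can be computed from $\mathrm{poly}(1/\eps)$ days:
\begin{enumerate}
\item on edge-weighted graphs excluding a fixed minor, in particular on planar graphs, in time bounded by a function of $\eps$ times a fixed polynomial in the input size;
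\item in Euclidean spaces of fixed dimension, in polynomial time for fixed $\eps$;
\item in any symmetric metric, in expected time $e^{\lambda\,\mathrm{poly}(1/\eps)}$ times a polynomial in the input size and $1/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claims 1 and 2 follow from Theorem \ref{thm:pptp} and Proposition \ref{prop:solver}. For claim 3, dynamic programming over subsets computes $\tau$, and then $\tau_M$, on all subsets of the $q$ customers of a call. So \eqref{eq:tourscen} is solved exactly in time $2^q$ times a polynomial. If the $D$ observed days contain $\nu$ requests in total, then $q\le\nu+1$ in every call. Finally, $\E2^\nu=\prod_v(1+\pi_v)^D\le e^{D\lambda}$.
\end{proof}

We close the section with three limits on possible improvements.

\begin{proposition}\label{prop:limits}
The following hold even when all prizes are equal. (The proof is in the Appendix.)
\begin{enumerate}
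\item An expected loss of at most $\eps P\lambda$ requires $\Omega(\eps^{-2})$ days, already for two customers on a line.
\item If requests on the same day may be correlated, then for $\eps<1/16$ and even $n$ it requires more than $n/4$ days, already on a star.
\item On planar graphs with all probabilities equal to $1$, it is NP-hard to find $S$ with $G(S)\ge\gamma\,\OPT$, for any $\gamma>0$. Moreover, an expected loss of at most $\eps P\lambda$ cannot be achieved there in time polynomial in the input size and $1/\eps$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:conc}

With independent requests, the data and the scenarios needed to solve the PPTP within $\eps P\lambda$ depend on $\eps$ alone, in every symmetric metric. The structure of the network matters only for the deterministic problem that remains, which we can approximate on minor-free and Euclidean networks.

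Three questions are left open. First, our proof uses $O(\eps^{-26})$ days for Lipschitz gains and $O(\eps^{-234})$ for the PPTP with unbounded distances, against a lower bound of $\Omega(\eps^{-2})$. We made no attempt to optimize the exponents. Second, the error is measured by the largest prize. We do not know whether a number of days depending only on $\eps$ gives error $\eps R(N)$ for arbitrarily spread prizes. Third, we have not obtained a multiplicative approximation scheme for the penalty formulation.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:prune}]
Let $X_0$ be a further day, on which $S'$ is evaluated, and apply the rule on this day too. For $i=0,\dots,k$ put $A_i=S\cap X_i$, and let $U_i$ be the set of customers within distance $r$ of $B_i\cup\{v_0\}$. Thus $S'=S\cap U_1\cap\dots\cap U_k$.

\emph{The travel cost.} Define
\[
Q_i=(A_i\setminus B_i)\cap\bigcap_{j\in\{0,\dots,k\}\setminus\{i\}}U_j .
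\]
Then $S'\cap X_0\subseteq B_0\cup Q_0$, and the $k+1$ pairs $(B_i,Q_i)$ have the same law. Consider all pairs $(v,i)$ with $v\in Q_i$, and let $s=\sum_i|Q_i|$ be their number. Each such $v$ lies in $U_0\cup U_1$. So there is a tour from the depot through all these pairs of length at most $\tau(B_0)+\tau(B_1)+2rs$.

We build edge sets $E_0,\dots,E_k$ by looking at the predecessor of each pair $(v,i)$ on this tour.
\begin{itemize}
\item If it is the depot or a pair $(u,i)$, add to $E_i$ the edge joining it to $v$.
\item If it is a pair $(u,j)$ with $j\ne i$, then $u\in U_i$. Add to $E_i$ an edge from $v$ to $B_i\cup\{v_0\}$ of length at most $d(u,v)+r$.
\end{itemize}
By induction along the tour, $E_i$ connects every customer of $Q_i$ to $B_i\cup\{v_0\}$. The total length of the sets $E_i$ is at most $\tau(B_0)+\tau(B_1)+3rs$. Doubling these edges gives
\[
\sum_{i=0}^k\tau(B_i\cup Q_i)\le\sum_{i=0}^k\bigl[\tau(B_i)+6r|Q_i|\bigr]+2\tau(B_0)+2\tau(B_1).
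\]
Since $6r=M$ and $Q_i\subseteq A_i\setminus B_i$, the right side has expectation at most $(k+1)\kappa+4\kappa$. Therefore
\begin{equation}\label{eq:cost}
\E\,\tau(S'\cap X_0)\le\kappa+4\kappa/k .
\end{equation}

\emph{The lost revenue.} We bound $\E\,\pi(S\setminus U_1)$, dropping the index $1$. Customers within distance $r$ of the depot always lie in $U$. From the other customers of $S$, repeatedly remove a \emph{cell}, that is, a set $C$ of diameter at most $r$ with $\pi(C)\ge\sqrt r$. Let $N_0$ be what remains when no cell is left.

If a cell $C$ meets $B$, then $C\subseteq U$. Otherwise $C\cap X\subseteq A\setminus B$. In both cases
\[
\pi(C\setminus U)\le|C\cap(A\setminus B)|+\bigl|\,|C\cap X|-\pi(C)\bigr| .
\]
The last term has expectation at most $\sqrt{\pi(C)}\le r^{-1/4}\pi(C)$. For the remainder we use $\pi(N_0)=\E|N_0\cap(A\setminus B)|+\E|N_0\cap B|$. As $\E|A\setminus B|\le\kappa/M$, we obtain
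\begin{equation}\label{eq:lost}
\E\,\pi(S\setminus U)\le\kappa/M+r^{-1/4}\lambda+\E|N_0\cap B| .
\end{equation}

Starting at the depot, cut a shortest tour of $B$ into arcs of length $r/2$, the last possibly shorter. The first arc has no customer of $N_0$. So $N_0\cap B$ splits into at most $2\tau(B)/r$ groups of diameter at most $r/2$. Let $\Pi$ count the ordered pairs of customers of $N_0\cap X$, equal or not, at distance at most $r/2$. By Cauchy--Schwarz,
\[
|N_0\cap B|^2\le\frac{2\tau(B)}{r}\,\Pi .
\]
The customers of $N_0$ in a ball of radius $r/2$ have total probability below $\sqrt r$, since otherwise they would form a cell. By independence, $\E\Pi\le\lambda(1+\sqrt r)\le2\lambda\sqrt r$. A second use of Cauchy--Schwarz gives
\[
\E|N_0\cap B|\le\sqrt{(2\kappa/r)\cdot2\lambda\sqrt r}\le r^{-1/4}(\kappa+\lambda).
\]
Thus the right side of \eqref{eq:lost} is at most $2r^{-1/4}(\kappa+\lambda)=2(\kappa+\lambda)/k^2$. Prizes are at most $1$, so summing over the $k$ days gives $\E R(S\setminus S')\le2(\kappa+\lambda)/k$. Together with \eqref{eq:cost}, this proves the claim.
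\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:solver}]
We may assume $q\ge1$. It is enough to choose $m$ closed walks through the depot. Indeed, let $\mathcal I\subseteq\{1,\dots,m\}$ index the walks that visit the location of a customer $v$. Put $\beta_i=p_v$ for $i\in\mathcal I$ and $\beta_i=p_v-M$ otherwise. With the best decision on $v$, its contribution to \eqref{eq:tourscen} is
\begin{equation}\label{eq:local}
\frac1m\sum_{i:\,v\in C_i}\beta_i+\max\Bigl(0,\ \frac1m\sum_{i:\,v\in O_i}\beta_i\Bigr).
\end{equation}
So the objective is a sum of terms attached to locations, minus the average length of the walks. Fix an optimal solution, with served sets $B_i^*$. We have $\tau(B_i^*)\le Mq$, since otherwise it would be better to outsource all of $B_i^*$.

\emph{Graphs excluding a fixed minor.} We follow the spanner and contraction method of Klein \cite{K06}, using three results. Each comes with a polynomial time algorithm, and the constants depend on the excluded minor.
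\begin{itemize}
\item The shortest tree containing a given root and a prescribed number of points of a metric can be approximated within a factor $2$ (Garg \cite{G05}).
\item For any set of terminals and $\gamma\in(0,1)$, there is a subgraph that preserves the distances between terminals within a factor $1+\gamma$, and whose length is at most $\mathrm{poly}(1/\gamma)$ times that of a minimum Steiner tree of the terminals (Cohen-Addad et al.\ \cite[Theorem 1]{CFKL20}).
\item For any integer $t\ge1$, the edges can be partitioned into $t+1$ classes such that contracting any one class leaves treewidth $O(t)$ (Demaine et al.\ \cite{DHK11}).
\end{itemize}

First let $s=\lceil\eta q/(3M)\rceil$. Among the $q$ customers, use the first result to find a tree on the depot and $s$ unmarked customers. If its length is at most $2mMq$, mark them and repeat. Stop when the tree is longer, or when fewer than $s$ unmarked customers remain. The set $B^*=\bigcup_iB_i^*$ has a tour of length at most $mMq$, so at the end fewer than $s$ of its members are unmarked. We never serve unmarked customers, which loses at most $M(s-1)\le\eta q/3$. At most $3M/\eta$ trees are accepted, so the marked customers and the depot have a Steiner tree of length at most $6mM^2q/\eta$.

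Second, apply the second result to these terminals with $\gamma=\eta/(3M)$. Restricting the walks to the subgraph loses at most $\gamma Mq=\eta q/3$. The subgraph has length at most $C_0q$, where $C_0$ depends only on $m$, $M$, $\eta$ and the excluded minor.

Third, apply the third result to the subgraph with $t=\lceil6C_0/\eta\rceil$, and contract the shortest class. Its length is at most $\eta q/6$. Contraction does not decrease the optimum. Conversely, a closed walk of the contracted graph lifts to a closed walk through all the vertices of the contracted components it visits. To see this, take a spanning tree of each such component, and use each of its edges once or twice so that all degrees become even. Lifting loses at most $\eta q/3$.

It remains to solve the contracted instance exactly. Add the depot to every bag of a tree decomposition. Each walk can be represented by a connected multigraph with even degrees that contains the depot and uses each edge at most twice. For each of the $m$ walks, the usual dynamic program records the visited vertices of the bag, the parities of their degrees, and their partition into components. The terms \eqref{eq:local} of a vertex are added when it leaves the bags, and those of the depot at the end. The number of states depends only on $m$ and the width. The total error is at most $\eta q$.

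\emph{Euclidean spaces.} Customers farther than $Mq$ from the depot lie in no $B_i^*$, and we never serve them. Move the other customers and the depot by at most $\eta/12$ to the points of a grid. This changes every tour length by at most $2(q+1)\eta/12\le\eta q/3$. For fixed parameters, the points lie in a box with a side of $O(q)$ grid units.

We use the structure theorem of Arora \cite{A98}, in the form in expectation that its proof establishes. Fix the dimension and $\gamma>0$, and take a randomly shifted dissection of the box. Any given tour of grid points can be deformed into a closed curve through the same points that crosses each facet of each cell $O(1)$ times, and only at $(\log(q+2))^{O(1)}$ prescribed portals. The expected increase in length is at most $\gamma$ times the length of the tour.

Apply this to the $m$ optimal tours, with one common shift and $\gamma=\eta/(3(M+1))$. Their average length grows by at most $\eta q/3$ in expectation. Now run Arora's dynamic program on $m$-tuples of boundary states, requiring each curve to be a single closed curve through the depot. In a cell with a single occupied point, enumerate the set $\mathcal I$ of curves that visit it and add the terms \eqref{eq:local}. For fixed $m$ the number of states is polynomial. Moving the points to the grid, deforming the tours and moving the points back lose at most $\eta q$ in expectation.
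\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
We take $c=1$ throughout.

1. Place two customers with prize $1$ and probability $\theta$ at the same point, at distance $2/3$ from the depot. Then $\lambda=2\theta$. Selecting one of them has negative gain, and selecting both has gain
\[
2\theta-\tfrac43(2\theta-\theta^2)=\tfrac23\bigl(\theta-\tfrac12\bigr)\lambda .
\]
Let $\eps\le1/24$ and $\theta=1/2\pm6\eps$. A wrong decision on whether to select both loses at least $4\eps\lambda$. So an algorithm with expected loss at most $\eps\lambda$ identifies the sign with probability at least $3/4$. A day amounts to two coin tosses, and distinguishing these biases requires $\Omega(\eps^{-2})$ tosses.

2. Take a star centered at the depot, with $n/2$ edges of length $3/4$ and two customers of prize $1$ at each leaf. Each leaf is independently declared \emph{paired} or \emph{single} with probability $1/2$, once and for all. Every day one uniformly random leaf is active. If it is paired, both its customers order. If it is single, one of them, chosen at random, orders. Thus $\lambda\le2$.

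When a leaf is active, selecting both its customers earns $1/2$ if it is paired and $-1/2$ if it is single. Selecting one has negative expected gain in both cases. So on a leaf that has never been observed, any algorithm earns at most $0$ on average, whereas the optimal set earns $1/4$. After at most $n/4$ days, at least half of the leaves are unobserved. The expected loss is therefore at least $1/8\ge\lambda/16$ for some choice of the types.

3. This is a variant of the argument of Feigenbaum et al.\ \cite{FPS01} for multicast trees. Deciding whether a connected planar graph on $n\ge3$ vertices is Hamiltonian is NP-complete (Garey et al.\ \cite{GJT76}). Give each edge length $1$, and put at each vertex a customer with prize $3$ and probability $1$. Attach the depot to one vertex by an edge of length $n-1/4$. If $0<|S|<n$, then
\[
G(S)\le3|S|-(|S|-1)-(2n-1/2)\le-1/2 .
\]
Moreover, $G(N)=1/2$ if the graph is Hamiltonian, and $G(N)\le-1/2$ otherwise. Hence a set with $G(S)\ge\gamma\,\OPT$, or with loss below $1/2$, equals $N$ exactly when the graph is Hamiltonian. For $\eps=1/(24n)$ we have $\eps P\lambda=1/8$, so by Markov's inequality the loss is below $1/2$ with probability at least $3/4$.
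\end{proof}

\end{document}
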